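# How Many Modes Can One Lossy Capacitor Emulate? Sharp Limits for Linear Self-Powered Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— A self-powered controller replaces the reactive components of a passive network with power electronics and one storage capacitor. This paper determines how many components can be replaced, for finite-dimensional linear time-invariant laws that must be feasible under every excitation. The capacitor has leakage and transmission time constants $\tau_S$ and $\tau_L$, and the modes of a law are ranked by round-trip energy efficiency. With $m$ actuators, the $N$th efficiency is at most $\nu(1+\nu)^{-1-1/\nu}$, where $\nu=m\tau_S/(4N\tau_L)$, whatever the controller order or actuator hardware. Frequency-multiplexed delay lines approach this bound as $N\to\infty$ with $m$ and $\nu$ fixed. The corresponding bound is also found for laws that satisfy the LMI feasibility constraint of Scruggs, and it is exact whenever $m$ divides $N$. For large $\tau_S/\tau_L$, these results give the exact factor by which any improvement of that constraint can increase the number of modes. The factor is 2 at an efficiency of 25%, about 7.8 at 90%, and unbounded as the efficiency tends to zero or one.**

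***Index Terms*— Vibration, Regeneration, Energy storage, Fundamental limits**

## I. INTRODUCTION

A regenerative force actuation (RFA) network suppresses vibration using only the energy it removes from a structure. Its actuators share a power bus and a storage capacitor. The capacitor leaks, and it also dissipates energy when charged or discharged, so not every passive feedback law can be implemented.

Scruggs [1] gave a pair of linear matrix inequalities (LMIs) sufficient for feasibility, and used them to size the storage and to design controllers. Ligeikis and Scruggs [2] supplied proofs, extended the condition to time-varying and infinite-dimensional laws, and established necessity in two special cases. The condition has since been used to control experimental hardware [3].

Because every feasible law is passive, [1] asks why one should not simply build a passive network. One answer given there is that high-order networks are impractical, whereas a single capacitor can stand in for all their components. It is then natural to ask how many components one capacitor can stand in for, and how much of this capability the LMIs reveal. To our knowledge, neither question has been addressed.

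This paper answers both, counting only those modes that return a prescribed fraction of the energy put into them. A similar count is used for optical memories, where spreading the absorption over frequency is known to increase capacity [4]. Our general bound resembles a Bode–Fano limit [5], although it arises from a nonlinear energy balance rather than from a linear load.

## II. POWER FLOW AND ROUND-TRIP EFFICIENCY

We use the model of [1]. Let $f,v\in\mathbb R^m$ be the actuator forces and velocities, and let $Z_e>0$ describe the coil losses. The power delivered to the bus is

$$p=-f^Tv-f^TZ_e^{-1}f=|u|^2-|y|^2,$$

where $u=\frac12Z_e^{1/2}v$ and $y=u+Z_e^{-1/2}f$. With $a=1/\tau_S$ and $r=1/(2\tau_L)$, the stored energy obeys

$$\dot E=G(E,p):=-2(a+r)E+2\sqrt{rE(rE+p)}.\tag{1}$$

A *law* is a real, proper, rational map $f=Zv$, started from rest. Equivalently, $y=Su$ with $S=I+2Z_e^{-1/2}ZZ_e^{-1/2}$. The law is *feasible* if, for every locally square-integrable input and every $E(0)>0$, equation (1) has a solution on $[0,\infty)$ with $E>0$ and with $rE+p\ge0$ almost everywhere.

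We call a law *certified* if it has a realization for which some $P_Z>0$ and $X$ satisfy the LMIs of [1], namely

$$A_Z^TP_Z+P_ZA_Z+2aP_Z+X+X^T\le0,$$

$$\begin{bmatrix}-X-X^T&P_ZB_Z&C_Z^T&-X^T\\ B_Z^TP_Z&-\frac12Z_e&D_Z^T+\frac12Z_e&B_Z^TP_Z\\ C_Z&D_Z+\frac12Z_e&-\frac12Z_e&0\\ -X&P_ZB_Z&0&-rP_Z\end{bmatrix}\le0.$$

Certified laws are feasible [1], [2]. Choose coordinates with $P_Z=2I$, put $j=B_Zv-\frac12Xx$, and take a Schur complement. The LMIs then say that a linear function $j$ of $(x,u)$ satisfies

$$x^T\dot x\le x^Tj-a|x|^2,\qquad 2x^Tj+|j|^2/r\le p\tag{2}$$

for all $(x,u)$. These inequalities survive restricting $x$ to a subspace and projecting $\dot x$ and $j$ orthogonally onto it. By the Kalman decomposition, the realization in (2) may therefore be taken minimal.

For any feasible law, $G(E,p)\le p-2aE$ and $E\ge\max\{0,-p/r\}$. Integrating and letting $E(0)\to0$ gives, for almost every $t$,

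$$\int_0^te^{2a(t'-t)}p(t')\,dt'\ \ge\ \max\{0,-p(t)/r\}.\tag{3}$$

In particular, $S(s-a)$ is stable and contractive.

For a minimal realization, define the available storage and required supply

$$x^TP_-x=\sup\Big(-\int p\,dt\Big),\qquad x^TP_+x=\inf\int p\,dt.\tag{4}$$

The supremum is over finite trajectories starting at $x$, and the infimum is over those going from rest to $x$. By [6], $0<P_-\le P_+$, and these are the least and greatest symmetric matrices $P$ for which $2x^TP\dot x\le p$ for all $(x,u)$.

The *round-trip efficiencies* $\eta_1\ge\eta_2\ge\cdots$ are the eigenvalues of $P_+^{-1}P_-$, continued by zeros beyond the order of the law. Thus $\eta_N\ge\eta>0$ means that, on an $N$-dimensional space of states, a fraction $\eta$ of the energy needed to create a state can be recovered from it. The numbers $\sqrt{\eta_k}$ are the bounded-real characteristic values used in model reduction [7].

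Taking $u=0$ in the supremum in (4), and dropping $-|y|^2$ in the infimum, compares $P_-$ and $P_+^{-1}$ with the Gramians. Hence the Hankel singular values $\sigma_k$ of $S$ satisfy

$$\sigma_k^2\le\eta_k.\tag{5}$$

Our bounds on $\eta_N$ depend on the hardware only through

$$\nu=\frac{mr}{2aN}=\frac{m\,\tau_S}{4N\tau_L}.\tag{6}$$

LEMMA 1: To prove an upper bound on $\eta_N$ for systems satisfying (3), or (2) and (3), it suffices to treat minimal systems

$$\dot x=Ax+Bu,\qquad y=Cx,$$

with $A+aI$ Hurwitz and $\|C(sI-A-aI)^{-1}B\|_\infty<1$.

*Proof:* Replace $y$ by $\gamma y$ with $0<\gamma<1$. This increases $p$, so it preserves (2) and (3). By monotonicity in (4), the original $P_\pm$ are recovered as $\gamma\uparrow1$.

After this replacement, the feedthrough $D$ has norm less than one. Also, for some $c>0$, trajectories from rest satisfy

$$\int e^{2at}p\,dt\ge c\int e^{2at}(|u|^2+|y|^2)\,dt.$$

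Take as new input and output

$$u'=(I-D^TD)^{-1/2}(u-D^Ty),\qquad y'=(I-DD^T)^{-1/2}(y-Du).$$

Then $p=|u'|^2-|y'|^2$, and the new system has no feedthrough. The change consists of output feedback and invertible scalings. It preserves minimality, the state trajectories and $p$, and hence also (2)–(4). The displayed inequality shows that the weighted gain from $u'$ to $y'$ is less than one. ∎

For a system as in Lemma 1 and $\alpha\le a$, write $A_\alpha=A+\alpha I$ and consider

$$A_\alpha^TP+PA_\alpha+PBB^TP+C^TC\le0.\tag{7}$$

We use the following standard facts [6], [8]. Inequality (7) has least and greatest solutions $0<P_-(\alpha)<P_+(\alpha)$, given by (4) for the system $(A_\alpha,B,C)$. Both satisfy (7) with equality and are smooth in $\alpha$. We write $\eta_k(\alpha)$ for the associated efficiencies, so that $\eta_k=\eta_k(0)$.

## III. THE LIMIT FOR CERTIFIED CONTROL LAWS

THEOREM 1: Every certified law satisfies

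$$\eta_N\le\Phi_c(\nu):=\left(\frac{\sqrt{1+4\nu}-1}{\sqrt{1+4\nu}+1}\right)^2.\tag{8}$$

If $m$ divides $N$, the supremum of $\eta_N$ over certified laws equals $\Phi_c(\nu)$.

*Proof:* Let $\mu_*=\sqrt{\Phi_c(\nu)}$, which is the root in $(0,1)$ of $\mu/(1-\mu)^2=\nu$. Apply Lemma 1, and assume that the order is at least $N$. By (2), $P_-\le I\le P_+$.

We treat two cases together: $P=P_-$ with $\epsilon=-1$, and $P=P_+$ with $\epsilon=1$. Rotate coordinates so that $P=\operatorname{diag}(\lambda_k)$, with the numbers $\mu_k=\lambda_k^{-\epsilon}\le1$ in decreasing order.

Under the feedback $u=B^TPx$, the Riccati equation gives

$$2x^TP\dot x=p=x^T\Psi x,\qquad \Psi=PBB^TP-C^TC.$$

Write $j=Jx$ and $L=\Psi-J-J^T$. The second inequality in (2) says that $L\ge J^TJ/r$. The first, at the $k$th coordinate vector, gives $\Psi_{kk}\le\lambda_k(\Psi_{kk}-L_{kk}-2a)$. Hence $\lambda_k\ne1$, and

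$$d_k(L_{kk}+2a)\le\epsilon\Psi_{kk},\qquad d_k=\frac{\lambda_k}{|\lambda_k-1|}.\tag{9}$$

Let $\bar d$ be the mean of $d_1,\dots,d_N$, and set $g_k=2\bar d-\epsilon-\bar d^2/d_k$. Then $\sum_{k\le N}g_kd_k=N\bar d(\bar d-\epsilon)$.

Retain only the coordinates $k\le N$ with $g_k>0$. On these, define $W=\operatorname{diag}(\sqrt{g_k})$, $\Lambda=\operatorname{diag}(d_k)$, $\tilde\Psi=W\Psi W$ and $\tilde L=WLW$. Multiplying (9) by $g_k$ and summing gives

$$2aN\bar d(\bar d-\epsilon)\le\epsilon\operatorname{tr}\tilde\Psi-\operatorname{tr}\Lambda\tilde L.\tag{10}$$

The matrix $\epsilon\tilde\Psi$ has at most $m$ positive eigenvalues. Choose an orthonormal basis $\{z_i\}$ of the span of their eigenvectors that is also orthogonal for the form $\Lambda^{-1}$. Put

$$h_i=z_i^T\Lambda^{-1}z_i,\qquad \ell_i=(z_i^T\tilde Lz_i)^{1/2},\qquad \xi_i=Wz_i.$$

The vectors $\Lambda^{-1/2}z_i/\sqrt{h_i}$ are orthonormal, so $\operatorname{tr}\Lambda\tilde L\ge\sum_i\ell_i^2/h_i$. Since $L\ge J^TJ/r$,

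$$\epsilon\operatorname{tr}\tilde\Psi\le\sum_i\epsilon z_i^T\tilde\Psi z_i\le\sum_i\big(\epsilon\ell_i^2+2\sqrt r\,|\xi_i|\ell_i\big).$$

Moreover, $|\xi_i|^2=2\bar d-\epsilon-\bar d^2h_i\le1/h_i-\epsilon$. The right side of (10) is therefore at most

$$\sum_i\big(2\sqrt r\,|\xi_i|\ell_i-|\xi_i|^2\ell_i^2\big)\le mr.$$

Thus $\bar d(\bar d-\epsilon)\le\nu$. In both cases this reads $\zeta(1+\zeta)\le\nu$, where $\zeta$ is the mean of $\mu_k/(1-\mu_k)$ over $k\le N$.

The function $t\mapsto e^t/(1-e^t)$ is convex for $t<0$. By Jensen's inequality, the geometric mean of $\mu_1,\dots,\mu_N$ is at most $\mu_*$. This holds for the $N$ largest eigenvalues of both $P_-$ and $P_+^{-1}$. Horn's product inequality for singular values then gives $\eta_1\cdots\eta_N\le\mu_*^{2N}$, which proves (8).

For sharpness, first let $m=1$. Take a real skew-symmetric $N\times N$ matrix $\Theta$ with distinct eigenvalues, and a real unit vector $q$ whose component along each eigenvector has squared modulus $1/N$. The minimal system

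$$\dot x=(\Delta\Theta-aI-rqq^T)x+\sqrt r\,qu,\qquad y=\sqrt r\,q^Tx$$

satisfies (2) with $j=\sqrt r\,q(u-y)$, for every $\Delta>0$. Both $P_-$ and $P_+^{-1}$ lie between $0$ and $I$. Each solves, for one choice of sign,

$$\pm\Delta(P\Theta-\Theta P)-2aP+r(I-P)qq^T(I-P)=0.$$

As $\Delta\to\infty$, any limit point commutes with $\Theta$, and so is diagonal in its eigenbasis. In that basis the commutator has zero diagonal for every $\Delta$. Each limiting eigenvalue therefore satisfies $2a\lambda=r(1-\lambda)^2/N$, so $\lambda=\mu_*$. Hence all $N$ efficiencies tend to $\mu_*^2$.

For general $m$, take the direct sum of $m$ such systems of order $N/m$. ∎

The best certified laws are thus banks of well-separated resonators, among which the rate $r$ is divided equally.

## IV. THE LIMIT FOR ALL FEASIBLE CONTROL LAWS

THEOREM 2: Every feasible law, of any order, satisfies

$$\eta_N\le\Phi_f(\nu):=\max_{t>0}e^{-t}(1-e^{-\nu t})=\frac{\nu}{(1+\nu)^{1+1/\nu}}.\tag{11}$$

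*Proof:* Apply Lemma 1, and assume that the order is at least $N$. Put $Q(\alpha)=P_+(\alpha)^{-1}$ and $H(\alpha)=\operatorname{tr}CQ(\alpha)C^T\ge0$.

*Step 1: Peak power.* Steer from rest to $x$ at time $t$, and then set $u=0$. Applying (3) just after $t$ and taking the infimum over the steering gives $|Cx|^2\le r\,x^TP_+(a)x$. Hence $CQ(a)C^T\le rI$, and

$$H(a)\le mr.\tag{12}$$

*Step 2: A sum rule.* Both $Q$ and $P_-^{-1}$ solve the dual equation

$$A_\alpha Q+QA_\alpha^T+QC^TCQ+BB^T=0.$$

Let $A_c=A_\alpha+QC^TC$ and $R=P_-^{-1}-Q>0$. Differentiating in $\alpha$ gives $A_cQ'+Q'A_c^T=-2Q$. Subtracting the equations for the two solutions gives $C^TC=-R^{-1}A_c-A_c^TR^{-1}$. Therefore

$$H'(\alpha)=2\operatorname{tr}R^{-1}Q=2\sum_k\frac{\eta_k(\alpha)}{1-\eta_k(\alpha)}.\tag{13}$$

*Step 3: Log-convexity.* We claim that $\rho(\alpha)=\eta_1(\alpha)\cdots\eta_N(\alpha)$ is log-convex. The argument uses the matrix geometric mean $\#$ and the exterior power method of Ando and Hiai [9].

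Let $P_0,P_1$ solve (7) at $\alpha_0,\alpha_1$, and let $\alpha$ be the midpoint. We first show that $P_0\#P_1$ solves (7) at $\alpha$. Choose coordinates with $P_0\#P_1=I$, so that $P_1=P_0^{-1}$. Multiply the inequality for $P_1$ by $P_0$ on both sides, and add the inequality for $P_0$. With

$$\Gamma=BB^T+C^TC,\qquad \Sigma=A_\alpha+A_\alpha^T+\Gamma,$$

the result is

$$P_0\Sigma+\Sigma P_0+(P_0-I)\Gamma(P_0-I)\le0.$$

Testing on the eigenvectors of $\Sigma$ gives $\Sigma\le0$, which is (7) for $P=I$. By extremality,

$$P_-(\alpha)\le P_-(\alpha_0)\#P_-(\alpha_1),\qquad P_+(\alpha_0)\#P_+(\alpha_1)\le P_+(\alpha).$$

Now $\rho$ is the least $c$ with $\wedge^NP_-\le c\,\wedge^NP_+$. The exterior power preserves order and commutes with $\#$. The mean $\#$ is monotone, and homogeneous of degree one half, in each argument. Hence $\rho(\alpha)^2\le\rho(\alpha_0)\rho(\alpha_1)$, and the claim follows by continuity.

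*Step 4: Integration.* Let $\bar\eta=\rho(0)^{1/N}\ge\eta_N$. A supporting line at $\alpha=0$ gives a real $T$ with

$$\bar\eta e^{2T\alpha}\le\rho(\alpha)^{1/N}<1\qquad(\alpha\le a).$$

By (12), (13) and Jensen's inequality,

$$mr\ge2N\int_{-\infty}^a\frac{\bar\eta e^{2T\alpha}}{1-\bar\eta e^{2T\alpha}}\,d\alpha.$$

Finiteness forces $T>0$, and the right side then equals $-(N/T)\log(1-\bar\eta e^{2aT})$. With $t=2aT$, this rearranges to $\bar\eta\le e^{-t}(1-e^{-\nu t})$. The maximum occurs at $t=\log(1+\nu)/\nu$. ∎

The two factors in (11) describe a tradeoff. Holding energy for a time $T$ costs a factor $e^{-2aT}$ in leakage. Shortening $T$ forces the $N$ modes through the series resistance faster, which reduces the second factor.

## V. CONTROL LAWS THAT APPROACH THE LIMIT

THEOREM 3: Fix $m$, $\nu>0$ and $0<\eta<\Phi_f(\nu)$. For all sufficiently large $N$, and all hardware with $m\tau_S/(4N\tau_L)\ge\nu$, there is a feasible law with $\eta_N\ge\sigma_N^2>\eta$.

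In view of Theorem 1, these laws cannot in general be certified, so their feasibility must be proved from (1) itself.

Call $F(s)=C(sI-A)^{-1}B$ a *prototype* if it is real, scalar, minimal and stable, with $\|F\|_\infty<1$. Its entropy satisfies [8]

$$\mathcal H(F):=-\frac1{2\pi}\int_{-\infty}^\infty\log\big(1-|F(i\omega)|^2\big)d\omega=B^TP_-B=CP_+^{-1}C^T.\tag{14}$$

By (12), the law $S(s)=F(s+a)$ can be feasible only if $r\ge\mathcal H(F)$. The next lemma shows that this cost per copy becomes sufficient when many copies are suitably spread in frequency.

LEMMA 2: Let $F$ be a prototype and let $r_0>\mathcal H(F)$. For all sufficiently large even $K$ and every $r\ge Kr_0$, there are feasible single-actuator laws whose Hankel singular values are arbitrarily close to those of $F(s+a)$, each repeated $K$ times.

*Proof: Step 1: The carriers.* Put $n_k=k+Kk^2$ for $1\le k\le K/2$. A sum $n_k+n_l$ determines $k+l$ and $k^2+l^2$, and hence $\{k,l\}$. These frequencies thus form a Sidon set, of a classical type.

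Let $b(\theta)\in\mathbb R^K$ consist of the pairs $\sqrt2(\cos n_k\theta,\sin n_k\theta)$. Let $c(\theta)$ consist of the same pairs multiplied by signs $\epsilon_k$. Then $|b|^2=|c|^2=K$, and

$$b(\theta')^Tc(\theta)=\phi(\theta-\theta'),\qquad\phi(\theta)=2\sum_k\epsilon_k\cos n_k\theta.$$

The degree of $\phi$ is at most $K^3$. By the Salem–Zygmund bound for random signs [10], we may choose the signs so that $\max|\phi|=O(\sqrt{K\log K})$.

For $\xi\in\mathbb R^K$, averages over a period satisfy

$$\operatorname{avg}(\xi^Tb)^2=|\xi|^2,\qquad\operatorname{avg}(\xi^Tb)^4\le8|\xi|^4,\tag{15}$$

and likewise for $c$. Indeed, $\xi^Tb=\sqrt2\operatorname{Re}g$, where $g$ is a combination of the $e^{in_k\theta}$ with coefficient norm $|\xi|$. The Sidon property gives $\operatorname{avg}|g|^4\le2|\xi|^4$.

Let $S$ have impulse response

$$e^{-at}\,Ce^{At}B\,\phi(\Delta t),\tag{16}$$

where $\Delta$ will be large. There is a skew-symmetric $\Theta$ with $b(\theta)=e^{\theta\Theta}b(0)$ and $c(\theta)=e^{\theta\Theta}c(0)$. Thus $S$ has the time-invariant realization

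$$\big((A-aI)\otimes I-\Delta I\otimes\Theta,\ \ B\otimes b(0),\ \ C\otimes c(0)^T\big).$$

By the Riemann–Lebesgue lemma, its Gramians tend as $\Delta\to\infty$ to those of $F(s+a)$ tensored with $I_K$. This proves the assertion about singular values.

To prove feasibility, multiply $u$ and $y$ by $e^{at}$, keeping their names, and put $w=e^{at}\sqrt E$. With a matrix state $\Xi$ having $K$ columns, (16) and (1) become

$$\dot\Xi=A\Xi+Bu\,b(\Delta t)^T,\qquad y=C\Xi\,c(\Delta t),$$

$$\dot w=-rw+\sqrt r\,\sqrt{u^2+(rw^2-y^2)}.\tag{17}$$

*Step 2: A nonquadratic storage function.* Since $\|F\|_\infty<1$, the convex inequality (7) has a strict solution at $\alpha=0$. Move $P_-$ and $P_+$ slightly toward it. By (14), this gives $P_1,P_2>0$, $\gamma>0$ and $r_1<r_0$ such that

$$A^TP_i+P_iA+P_iBB^TP_i+C^TC\le-2\gamma P_i\quad(i=1,2),\tag{18}$$

$$B^TP_1B<r_1,\qquad CP_2^{-1}C^T<r_1.$$

We use $P_1$ in the direction being charged, and $P_2$ in the remaining directions. Let $\Pi_\theta=b(\theta)b(\theta)^T/K$ and

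$$\mathcal P_\theta\Xi=P_1\Xi\Pi_\theta+P_2\Xi(I-\Pi_\theta).$$

Using the trace inner product, define the ellipsoids $\mathcal E_\theta=\{\Xi:\langle\Xi,\mathcal P_\theta\Xi\rangle\le1\}$. Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of their union. This is a composite quadratic construction in the sense of Hu and Lin [11]. By (18), $e^{At}$ maps each ellipsoid into itself for $t\ge0$, so it does not increase the norm.

Put $\beta=\sqrt{Kr_1}<\sqrt r$. For large $K$,

$$\|Bb(\theta)^T\|\le\beta,\qquad|C\Xi c(\theta)|\le\beta\|\Xi\|.\tag{19}$$

The first bound follows from the ellipsoid $\mathcal E_\theta$. For the second, the maximum of $|C\Xi c(\theta)|^2$ on any $\mathcal E_{\theta'}$ is at most

$$CP_1^{-1}C^T\,\frac{\phi(\theta-\theta')^2}{K}+K\,CP_2^{-1}C^T,$$

and the first term is $O(\log K)$.

Suppose now that $\|\hat\Xi\|=1$, and that $Y$ has dual norm one with $\langle Y,\hat\Xi\rangle=1$. We claim that

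$$2\langle Y,A\hat\Xi\rangle+|B^TY|^2+|C\hat\Xi|^2\le-2\gamma,\qquad |B^TY|^2,\ |C\hat\Xi|^2\le c_0,\tag{20}$$

where $c_0=\max_i\{B^TP_iB,\ CP_i^{-1}C^T\}$ does not depend on $K$.

Write $\hat\Xi$ as a convex combination, with positive weights, of points $\Xi_l\in\mathcal E_{\theta_l}$. The functional $Y$ attains its maximum value one on $\mathcal E_{\theta_l}$ at $\Xi_l$, so $Y=\mathcal P_{\theta_l}\Xi_l$. Apply (18) and the Cauchy–Schwarz inequality to the columns of $\Xi_l\Pi_{\theta_l}$ and of $\Xi_l(I-\Pi_{\theta_l})$. This gives (20) with $\Xi_l$ in place of $\hat\Xi$. The claim follows by convexity.

*Step 3: The energy balance over one period.* In (17), temporarily replace $rw^2-y^2$ by its positive part. The resulting equation has a global solution by Carathéodory's theorem. That solution is positive, and

$$\sqrt r|u|-rw\le\dot w\le\sqrt r|u|.$$

Let $h=2\pi/\Delta$. We show that if $\|\Xi\|\le w$ at the start of a period of length $h$, then the truncation is inactive throughout the period and $\|\Xi\|\le w$ at its end. Since $\Xi(0)=0$, feasibility will follow by induction.

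By periodicity and homogeneity, take the period to be $[0,h]$, with $w(0)=1$. Let $U(t)=\int_0^t|u|$. Then

$$e^{-rh}(1+\sqrt r\,U)\le w\le1+\sqrt r\,U,\qquad\|\Xi\|\le1+\beta U.\tag{21}$$

For small $h$, (19) gives $|y|\le\beta e^{rh}w<\sqrt r\,w$. The truncation is therefore inactive.

Suppose that $\|\Xi(h)\|>w(h)$. By (21),

$$(\sqrt re^{-rh}-\beta)U(h)<1-e^{-rh},$$

so $U(h)=O(h)$. The implied constants here and below may depend on $K$ and $r$, but not on $h$, the input or the period. It follows that $w=1+O(h)$ and $\Xi=\hat\Xi+O(h)$ throughout the period, where $\hat\Xi=\Xi(h)/\|\Xi(h)\|$.

Choose $Y$ as in (20), and set $z=B^TYb(\Delta t)$ and $\hat y=C\hat\Xi c(\Delta t)$. By (19), $|z|,|\hat y|\le\beta<\sqrt r$. The Cauchy–Schwarz inequality gives

$$\sqrt r\sqrt{u^2+(rw^2-y^2)}\ \ge\ zu+\sqrt{r-z^2}\sqrt{rw^2-y^2}.$$

The term $zu$ also appears in the derivative of $\langle Y,\Xi\rangle$, so the input cancels from the difference. Using $\sqrt{1-t}\ge1-t/2-t^2/2\ge0$ on $[0,1]$, we obtain

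$$\begin{aligned}\frac d{dt}\big(w-\langle Y,\Xi\rangle\big)&\ge\sqrt{(r-z^2)(r-\hat y^2)}-r-\langle Y,A\hat\Xi\rangle-O(h)\\&\ge-\frac{z^2+\hat y^2}2-\frac{z^4+\hat y^4}{2r}-\langle Y,A\hat\Xi\rangle-O(h).\end{aligned}$$

By (15) and (20), the average of the last expression is at least $\gamma-8c_0^2/r-O(h)$. Since $r\ge Kr_0$, this is positive if $K$ is taken large and then $h$ small. But $w-\langle Y,\Xi\rangle$ is nonnegative at $0$ and negative at $h$, a contradiction. ∎

It remains to choose the prototype. The proof of Theorem 2 suggests that every mode should be held for the same time, as in a delay line.

LEMMA 3: If $0<\eta<\Phi_f(\nu)$, there are a prototype $F$ and an integer $n$ such that $\mathcal H(F)<2a\nu n$, and such that the $n$th Hankel singular value of $F(s+a)$ exceeds $\sqrt\eta$.

*Proof:* Choose $\nu'<\nu$ with $\Phi_f(\nu')>\eta$. Put

$$q=\frac{\nu'}{1+\nu'},\qquad T=\frac{\log(1+\nu')}{2a\nu'},$$

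so that $qe^{-2aT}=\Phi_f(\nu')$. Fix $\delta>0$ so small that $(1-3\delta)\Phi_f(\nu')>\eta$ and $(1+\delta)\nu'<(1-2\delta)\nu$.

Let $\chi$ be the stable Butterworth filter with $|\chi(i\omega)|^2=1/(1+(\omega/\pi)^{2d})$. Take $d$ so large that $\frac1{2\pi}\int|\chi|^2d\omega\le1+\delta$, and that $|\chi|^2\ge1-\delta$ for $|\omega|\le(1-\delta)\pi$. Consider first

$$F_\infty(s)=\sqrt q\,e^{-sT}\chi(s/\Omega).$$

By convexity, $-\log(1-q|\chi|^2)\le|\chi|^2\log(1+\nu')$. Hence

$$\mathcal H(F_\infty)\le(1+\delta)\,2a\nu'\,\Omega T.$$

For large $\Omega$, we also have $|F_\infty(a+i\omega)|^2\ge(1-2\delta)\Phi_f(\nu')$ on the band $|\omega|\le(1-\delta)\pi\Omega$.

We now use the time-bandwidth theorem [12]. For an interval of length $T$ and a band $|\omega|\le\pi\Omega'$, the number of eigenvalues of the time- and band-limiting operator above any fixed level in $(0,1)$ is $\Omega'T(1+o(1))$ as $\Omega'\to\infty$. For large $\Omega$, there is therefore a subspace of $L_2[-T,0]$, of dimension $n\ge(1-2\delta)\Omega T$, whose elements have at least a fraction $1-\delta$ of their energy in our band.

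Because of the delay, the entire response to such an input occurs after time zero. The $n$th Hankel singular value of $F_\infty(s+a)$ thus has square at least $(1-3\delta)\Phi_f(\nu')>\eta$. Our choice of $\delta$ also gives $\mathcal H(F_\infty)<2a\nu n$.

Finally, replace $e^{-sT}$ by the all-pass function $\big((2l-sT)/(2l+sT)\big)^l$. This gives a prototype with the same entropy. Since $\chi$ is strictly proper, the prototypes converge to $F_\infty$ uniformly on $\operatorname{Re}s=a$ as $l\to\infty$. The Hankel singular values of the shifted systems then converge as well. ∎

*Proof of Theorem 3:* Rescale time so that $a=1$. Take $F$ and $n$ from Lemma 3, and choose $r_0$ with $\mathcal H(F)<r_0<2\nu n$. Let $K$ be the least even integer with $mKn\ge N$. For large $N$, we have $r\ge2\nu N/m\ge Kr_0$. Lemma 2 gives a feasible scalar law with $Kn$ Hankel singular values above $\sqrt\eta$.

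Let $S$ be the direct sum of $m$ copies. By (5), $\eta_N\ge\sigma_N^2>\eta$.

To see that one capacitor suffices, let $E_i$ solve (1) for channel $i$ with $E_i(0)=E(0)/m$, and put $\underline E=\sum_iE_i$. The function $G$ is concave and positively homogeneous, and hence superadditive. Thus $\dot{\underline E}\le G(\underline E,p)$ and $r\underline E+p\ge0$. The equation $\dot E=G(\max\{E,\underline E\},p)$ has a global solution. That solution cannot fall below $\underline E$, so it solves (1). ∎

## VI. IMPLICATIONS FOR STORAGE DESIGN

Both $\Phi_c$ and $\Phi_f$ increase strictly from zero to one. Denote their inverses by $\nu_c$ and $\nu_f$, so that $\nu_c(\eta)=\sqrt\eta/(1-\sqrt\eta)^2$. Let $N_c(\eta)$ and $N_f(\eta)$ be the largest numbers of efficiencies above $\eta$ that a certified law and a feasible law, respectively, can have. Theorems 1–3 give the following.

COROLLARY 1: Fix $m$ and $0<\eta<1$. For all hardware,

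$$N_c(\eta)\le\frac{m}{4\nu_c(\eta)}\frac{\tau_S}{\tau_L},\qquad N_f(\eta)\le\frac{m}{4\nu_f(\eta)}\frac{\tau_S}{\tau_L}.$$

In each inequality, the ratio of the two sides tends to one as $\tau_S/\tau_L\to\infty$.

An exact feasibility test would therefore increase the number of modes by the asymptotic factor $\nu_c/\nu_f$, and no valid test can do better. Some rounded values follow.

| $\eta$ | $\nu_c$ | $\nu_f$ | $\nu_c/\nu_f$ |
|---|---|---|---|
| 0.25 | 2 | 1 | 2 |
| 0.50 | 8.24 | 3.40 | 2.4 |
| 0.90 | 360 | 45.9 | 7.8 |
| 0.99 | 39,600 | 760 | 52 |

Expanding (8) and (11) gives

$$\frac{\nu_c}{\nu_f}\sim\frac1{e\sqrt\eta}\quad(\eta\to0),\qquad\frac{\nu_c}{\nu_f}\sim\frac4{(1-\eta)\log\frac1{1-\eta}}\quad(\eta\to1).$$

As an example, the civil structure in [1] has two actuators, and the storage systems considered there have $10\le\tau_S/\tau_L\le10^5$. At the lower end, no feasible law has even one mode of efficiency 90%. At the upper end, certified laws can have 138 such modes and no more, while every feasible law has fewer than 1100.

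The results also bear on the Pareto fronts of [1], [2], which are inner bounds on the set of storage parameters that can realize a given law. The efficiencies depend only on $Z$ and $Z_e$, so Theorem 2 supplies the outer bound

$$\frac{\tau_S}{\tau_L}\ \ge\ \frac4m\max_N\,N\nu_f(\eta_N).$$

By Theorem 3, no larger nondecreasing function can replace $\nu_f$ here. By Theorem 1, the LMIs require the same inequality with $\nu_c$ in place of $\nu_f$.

Finally, the count can be read in terms of components. The Hankel-norm distance from $S$ to the stable systems of order less than $N$ equals $\sigma_N$ [13]. Every feasible $S$ therefore lies within $\sqrt{\Phi_f(\nu)}$ of such a system in that norm. Conversely, no network with fewer than $N$ reactive elements can reproduce the $S$ of Theorem 3 to within $\sqrt\eta$, in either the Hankel or the $H_\infty$ norm.

## VII. CONCLUSIONS

For linear time-invariant laws, the number of modes of a given efficiency that one capacitor can emulate grows in proportion to $m\tau_S/\tau_L$. We have found the constant of proportionality for all feasible laws, and for those admitted by the LMIs of [1]. Resonator banks are extremal for the LMIs, while multiplexed delay lines are asymptotically extremal for the underlying energy constraint.

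The upper bounds hold for all parameter values. The construction in Theorem 3 is only asymptotic, and its carriers are spread over a very wide band, so it relies on the ideal switching assumed in the model. The exact limit for a fixed number of modes, and the effect of a finite switching bandwidth, remain open.
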